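# Nearly Instance-Optimal Testing of Symmetric Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one trajectory of an unknown Markov chain and must decide whether it equals a given chain $Q$ or is $\varepsilon$-far from it, in the distance of Daskalakis, Dikkala and Gravin. Known testers use at least as many steps as there are states. We show that the number of states is the wrong parameter.

For every lazy symmetric $Q$ we determine the optimal trajectory length, up to a constant factor and a polylogarithmic change in $\varepsilon$. It is an explicit *saturation time*, which measures how often a walk on $Q$ reuses its edges. We also test any reversible chain with $d$ moves per state and stationary probabilities at least $\pi_*$ in $O(d/\varepsilon^2+\log(1/\pi_*)/\varepsilon)$ steps, with no mixing assumption. For example, the random transposition shuffle of $k$ cards has $k!$ states, and testing it takes $\Theta(k^2/\varepsilon^2)$ steps.

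## 1 Introduction

Many of the Markov chains that one would like to test have enormous state spaces. Card shuffles, spin systems and Monte Carlo samplers are examples, and an observer of such a chain sees only a vanishing fraction of its states. With examples like these in mind, Daskalakis, Dikkala and Gravin [DDG18] posed the following problem. We are given a symmetric chain $Q$ on $n$ states and one trajectory of an unknown symmetric chain $P$, started at an arbitrary state. We must distinguish

$$P=Q\qquad\text{from}\qquad \mathrm{Dist}(P,Q):=1-\rho\Big(\big[\sqrt{P_{ij}Q_{ij}}\,\big]_{ij}\Big)>\varepsilon ,$$

where $\rho$ is the spectral radius. Let $m^*(Q,\varepsilon)$ be the number of steps required. They proved that $m^*=\Omega(n/\varepsilon)$ for a dense $Q$, and to our knowledge all published upper bounds are at least $n$. This leaves the motivating examples out of reach. How long must we really watch a *given* chain?

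**The Card Shuffling Example.** At each step an honest dealer does nothing with probability $1/2$, and otherwise swaps a uniformly random pair of the $k$ cards. A dishonest dealer may use any symmetric chain, with probabilities that depend on the entire order of the deck. Apart from short detours, a trajectory of polynomial length never returns to a state it has left, so there seems to be nothing to compare. However, in a stationary reversible chain, $X_{t-1}$ and $X_{t+1}$ are two independent samples from the row of $X_t$. Undoing the last swap is therefore a collision between samples from one row. Counting these collisions turns out to be an optimal test.

**A Measure of Difficulty for a Markov Chain.** In general a walk also reuses edges after long excursions. Let $g_i$ be, roughly, the expected number of visits to $i$ in $m$ steps of $Q$ from $i$. An edge $ij$ that has just been used will be used about $\nu_{ij}=Q_{ij}(g_i+g_j)$ more times. Give each step the *cost* $1/\nu_{ij}$. Call a trajectory *$\ell$-saturated* if, for some $N\ge1$, it contains $N$ disjoint segments of $\ell$ steps, each of cost at most $N$. The *saturation time* $\tau(Q,\ell)$ is the least $m$ for which $m$ steps of $Q$ are $\ell$-saturated with probability at least $1/2$ from every start.

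**Our Results.** Our main result (Theorems 5.1 and 6.1) is that for **every** lazy symmetric chain $Q$,

$$c\;\tau\big(Q,\lfloor 1/(\lambda\varepsilon)\rfloor\big)\;\le\; m^*(Q,\varepsilon)\;\le\;6\,\tau\big(Q,\lceil\lambda/\varepsilon\rceil\big),\qquad \lambda=\mathrm{polylog}(n/\varepsilon).$$

Here lazy means $Q_{ii}\ge1/2$, and the lower bound is for $\lambda\varepsilon\le1$. All but one of the logarithms in $\lambda$ are logarithms of the saturation time, so the result is informative for exponentially large $n$.

The upper bound does not need laziness. It gives $\widetilde O(\sqrt{\mathrm{nnz}(Q)}/\varepsilon)$ for every symmetric $Q$ with $\mathrm{nnz}(Q)$ nonzero entries. In the dense case this is the rate $n/\varepsilon$ conjectured in [DDG18], up to logarithms.

Theorem 4.1 gives a simpler tester with no hidden logarithms. It applies to reversible $P$ and $Q$ whose stationary distributions may be unrelated. For instance, it tests the Glauber dynamics of any Ising model with $k$ spins and energy bounded by $O(k)$ in $O(k/\varepsilon^2)$ steps, against all reversible chains with stationary probabilities $\exp(-O(k))$. The mixing time may be exponential.

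For lazy random walks we obtain the following rates.

| Graph | $m^*(Q,\varepsilon)$ |
|---|---|
| complete graph | $\widetilde\Theta(n/\varepsilon)$ |
| $d$-regular expander | $\widetilde\Theta(\min\{d/\varepsilon^2,\ \sqrt{nd}/\varepsilon\})$ |
| cycle | $\widetilde\Theta(\min\{\varepsilon^{-4/3},\ \sqrt n/\varepsilon\})$ |
| hypercube $\{0,1\}^d$ | $\Theta(d/\varepsilon^2)$ |
| transpositions of $k$ cards | $\Theta(k^2/\varepsilon^2)$ |

The first three rows hold for $\varepsilon\le1/\mathrm{polylog}\,n$, and $\widetilde\Theta$ hides $\mathrm{polylog}(n/\varepsilon)$. The last two hold for $\sqrt{d/n}\le\varepsilon\le c$, where $d$ is the degree.

**Related Work.** The distance originates in the work of Kazakos [Kaz78]. The tester of [DDG18] uses $\widetilde O(n/\varepsilon)$ steps plus a hitting time term. Cherapanamjeri and Bartlett [CB19] removed the hitting time and obtained $\widetilde O(n/\varepsilon^4)$. Fried and Wolfer [FW22] obtained $\widetilde O(1/(\pi_*\varepsilon^4))$ for reversible chains with nearly equal stationary distributions, and asked whether that assumption can be dropped; see also [WW23]. Bensimon, Kontorovich and Wolfer [BKW26] learn a chain of known support in this distance, with a length nearly linear in the number of edges.

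A second line of work uses the largest total variation distance between rows, which forces a tester to visit every state. For that distance, [WK20] gives an instance-specific upper bound and [CDL21] gives bounds in terms of $k$-cover times. For independent samples, instance-optimal testing is due to Valiant and Valiant [VV17]. Their upper and lower bounds also use different accuracy parameters, though only by a constant factor.

We borrow several ideas. Our statistics descend from collision and chi-squared testers [GR11, ADK15]. Reading a reversible process as a martingale in both directions of time goes back to Lyons and Zheng [LZ88]. The lower bound uses random signs, as in [Pan08, DDG18]. Repeated visits and intersections of walks have been used for other inference problems in [AE04, BOP17].

**Organization.** Section 2 collects tools, and Section 3 studies the distance and the saturation time. Section 4 gives the simple tester and Section 5 the general one. Section 6 proves the lower bound.

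## 2 Preliminaries

The state space is $[n]$ with $n\ge2$, and $0<\varepsilon<1$. The letters $C,c$ denote positive absolute constants. *Step $t$* is the transition $X_{t-1}\to X_t$, and a *word* of length $m$ has $m$ steps. A *pair* $(i,j)$ may have $i=j$. We write $\mathbf E_t$ for expectation given $X_0,\dots,X_t$, and $\mathbf E^i,\Pr^i$ for a start at $i$. Throughout,

$$\Delta=P-Q,\qquad V(i)=\tfrac12\sum_j\big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\big)^2\le1 .$$

A tester must be correct with probability $2/3$ from every starting state. A majority vote over consecutive pieces of the word therefore reduces the error to any constant, at a constant factor in length.

### 2.1 Green Functions

For a symmetric chain $Q$ and an integer $H\ge1$, let

$$\mathcal E_Q(f)=\tfrac12\sum_{i,j}Q_{ij}(f_i-f_j)^2,\qquad G_H^Q=\big((1+\tfrac1H)I-Q\big)^{-1}=\sum_{t\ge0}(1+\tfrac1H)^{-t-1}Q^t .$$

**Lemma 2.1.** *Fix $i$, write $G=G_H^Q$, and let $\phi(j)=G(j,i)/G(i,i)$.*

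*(a) We have $\frac12\le G(i,i)\le H$ and $G(j,i)\le\min\{G(i,i),G(j,j)\}$. The function $\phi$ is nondecreasing in $H$, and $\mathcal E_Q(\phi)+\|\phi\|_2^2/H=1/G(i,i)$.*

*(b) If $R=\#\{t<H:X_t=i\}$, then $\mathbf E^jR\le3G(j,i)$ and $\Pr^i[R\le a]\le2a/G(i,i)$.*

*Proof.* We have $\phi(j)=\mathbf E^j(1+1/H)^{-T_i}$, where $T_i$ is the hitting time of $i$. Part (a) follows from this, the series, and the symmetry and definition of $G$. The first part of (b) follows from $(1+1/H)^H<3$.

For the second part, take an independent time $\zeta$ with $\Pr[\zeta>t]=(1+1/H)^{-t}$. The number of visits to $i$ before $\zeta$ is geometric with mean at least $G(i,i)$. So it is at most $a$ with probability at most $a/G(i,i)$. This event occurs whenever $R\le a$ and $\zeta\le H$, and $\Pr[\zeta\le H]\ge1/2$. ∎

### 2.2 Martingales in Both Directions

**Lemma 2.2.** *(a) If $b_t\ge0$, then $\Pr[\sum\mathbf E_tb_t\le u,\ \sum b_t\ge v]\le u/v$.*

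*(b) If $\xi_t$ is determined by $X_0,\dots,X_{t+1}$ and $|\xi_t|\le B$, then*
$$\Pr\Big[\sum\xi_t^2\le B^2,\ \Big|\sum(\xi_t-\mathbf E_t\xi_t)\Big|\ge zB\Big]\le2/z^2 .$$

*Proof.* For (a), keep only the terms with $\sum_{s\le t}\mathbf E_sb_s\le u$ and use Markov's inequality. For (b), stop once $\sum\xi_t^2$ exceeds $B^2$. The stopped martingale has variance at most $2B^2$. ∎

We call $(\xi_t)$ *$B$-quiet* if $\sum\xi_t^2\le B^2$ and $|\sum\xi_t|\le B$. We call a chain *$\pi_*$-reversible* if it is reversible with respect to a distribution $\pi$ with $\min_i\pi_i\ge\pi_*>0$. Symmetric chains are $1/n$-reversible.

**Lemma 2.3.** *Let $X_0,\dots,X_M$ follow a $\pi_*$-reversible chain $P$ from any start. For $1\le s<M$, let $\theta_s:[n]\to[-1,1]$ be determined by $X_s,\dots,X_M$. Except with probability $\exp(-z)/\pi_*$,*
$$\sum_s\theta_s(X_{s-1})\le\sum_{s,j}P(X_s,j)\big(\theta_s(j)+\theta_s(j)^2\big)+z .$$
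*The same holds with $X_{s+1}$ in place of $X_{s-1}$ if $\theta_s$ is determined by $X_0,\dots,X_s$.*

*Proof.* From a stationary start, the reversed word is again a trajectory of $P$. Since $\exp\theta\le1+\theta+\theta^2$, the exponential of the difference of the two sums has expectation at most $1$. Markov's inequality gives $\exp(-z)$. Any other start has density at most $1/\pi_*$ with respect to the stationary one. ∎

## 3 Distance and Saturation Time

We first show that a large distance forces the row distance $V$ to accumulate along the trajectory.

**Lemma 3.1.** *Let $P$ be $\pi_*$-reversible with $\mathrm{Dist}(P,Q)>\varepsilon$. Let $I$ be a fixed union of $r$ disjoint intervals of $h$ times each. Under $P$, from any start,*
$$\Pr\Big[\sum_{t\in I}V(X_t)\le u\Big]\le\exp\big(u-r(h-1)\varepsilon/14\big)/\pi_* .$$

*Proof.* Let $A_{ij}=\sqrt{P_{ij}Q_{ij}}$. Since $\rho(A)<1-\varepsilon$, some positive vector $y$ has $Ay\le(1-\varepsilon)y$. We symmetrize as in [Kin61]. For any vector $v$,
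$$\sum_{i,j}\sqrt{A_{ij}A_{ji}}\,v_iv_j\le\tfrac12\sum_{i,j}\Big(v_i^2A_{ij}\frac{y_j}{y_i}+v_j^2A_{ji}\frac{y_i}{y_j}\Big)\le(1-\varepsilon)\|v\|_2^2 .$$

For the rest of the proof use the inner product of $L^2(\pi)$, and let $\langle f,f\rangle=1$. Put $v_i=\sqrt{\pi_i}f_i$. For $P_{ij}>0$ put $w_{ij}=(Q_{ij}/P_{ij})^{1/4}$ and $a_{ij}=f_iw_{ij}$. By reversibility the left side above equals
$$\sum\pi_iP_{ij}a_{ij}a_{ji}=1-\langle V,f^2\rangle-\tfrac12\sum\pi_iP_{ij}(a_{ij}-a_{ji})^2 .$$
We have
$$(a_{ij}-a_{ji})^2\le3\big[(f_i-f_j)^2+f_i^2(w_{ij}-1)^2+f_j^2(w_{ji}-1)^2\big]$$
and $P_{ij}(w_{ij}-1)^2\le(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$. Therefore $\varepsilon\le3\langle f,(I-P)f\rangle+7\langle V,f^2\rangle$. As $V\le1$, it follows that
$$\langle f,Pf\rangle\le(1-\varepsilon/14)\langle f,(1+V)f\rangle .$$

The operator $(1+V)^{-1/2}P(1+V)^{-1/2}$ is self-adjoint with nonnegative entries, so its norm is at most $1-\varepsilon/14$. From a stationary start, $\prod_{t\in I}(1+V(X_t))^{-1}$ thus has expectation at most $(1-\varepsilon/14)^{r(h-1)}$. Apply Markov's inequality and change the start. ∎

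**Definition 1 (Saturation Time).** Let $Q$ be symmetric. At *horizon* $m$, put
$$g_i=G_m^Q(i,i),\qquad\nu_{ij}=Q_{ij}(g_i+g_j).$$
A step $i\to j$ costs $1/\nu_{ij}\in(0,\infty]$, and costs add along a segment. Let $\tau_r(Q,\ell)$ be the least $m$ with the following property. From every start, with probability at least $1/2$, there is an integer $N\ge\max\{1,r\}$ such that $m$ steps of $Q$ contain $N$ disjoint segments of $\ell$ steps, each costing at most $N$ at horizon $m$. Write $\tau=\tau_1$.

We will use the fact that
$$g_j>4g_i\quad\Longrightarrow\quad\nu_{ij}<3. \tag{1}$$
Indeed, $\phi=G_m^Q(\cdot,j)/g_j$ has $\phi(j)=1$ and $\phi(i)<1/4$. Lemma 2.1(a) then gives $\frac9{16}Q_{ij}\le1/g_j$.

**Claim 1.** *We have $\tau_r(Q,\ell)\le\tau(Q,\lceil r\rceil\ell)$ and $\tau(Q,\ell)=O(\ell\sqrt{\mathrm{nnz}(Q)})=O(n\ell)$.*

*Proof.* For the first bound, cut each segment into $\lceil r\rceil$ pieces.

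By Lemma 2.1(b), the expected cost of $m$ steps is at most
$$\sum_i3g_i\sum_{j:Q_{ij}>0}\frac1{g_i+g_j}\le3\,\mathrm{nnz}(Q).$$
Take $N=\lceil\sqrt{6\,\mathrm{nnz}(Q)}\rceil$ and $m=2N\ell$. With probability at least $1/2$ the total cost is at most $N^2$. In that case at least $N$ of the $2N$ consecutive segments cost at most $N$. ∎

**Claim 2.** *Let $Q$ be the lazy walk on a $d$-regular graph. Suppose $g_i=\Theta(g(m))$ for all $i$ and $m$, with $g$ nondecreasing. For $\ell\ge C\ln n$, the time $\tau(Q,\ell)$ is within a constant factor of the least $m$ with $m\,g(m)\ge d\ell^2$. One may take $g(m)=1+m/n$ if the spectral gap is $\Omega(1/d)$, and $g(m)=\sqrt m+m/n$ for the cycle.*

*Proof.* A move costs $\Theta(d/g)$ and a holding step costs $\Theta(1/g)$. With probability above $1/2$, every $\ell$-step segment among the first $O(n\ell)$ steps has at least $\ell/4$ moves, and so costs $\Theta(\ell d/g)$. There is room for $\lfloor m/\ell\rfloor$ disjoint segments. Since $g(m)=O(m)$, the first assertion follows.

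The spectral measure of the non-lazy walk at $i$ has second moment $1/d$, so it gives mass at most $4/d$ to $(1/2,1)$. If the gap is $\Omega(1/d)$, these eigenvalues contribute $O(1)$ to $g_i$. So do the smaller ones, and the eigenvalue $1$ contributes $m/n$. For the cycle, $g_i=\frac1n\sum_{k<n}(1/m+\sin^2(\pi k/n))^{-1}$. ∎

## 4 Identity Testing of Reversible Markov Chains

Both of our testers multiply a function of a step that enters a state by a function of a step that leaves it. Averaging over the leaving step gives one factor of $\Delta$. Averaging over the entering step, backwards in time, gives another. The next lemma performs the second average. Note that every term $\Delta\min\{\beta,1\}$ in it is nonnegative.

**Lemma 4.1.** *In the setting of Lemma 2.3, let $R\ge1$ and let $\omega_s(j)\in[0,R]$ be determined by $X_s,\dots,X_M$. Put $\beta_s(j)=\omega_s(j)\Delta(X_s,j)/Q(X_s,j)$, and $\beta_s(j)=0$ if $Q(X_s,j)=0$. Except with probability $\exp(-z)/\pi_*$,*
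$$\sum_{s,j}\beta_s(j)\big(\mathbf 1[X_{s-1}=j]-Q(X_s,j)\big)\ge\tfrac12\sum_{s,j}\Delta(X_s,j)\min\{\beta_s(j),1\}-8Rz .$$

*Proof.* Let $\bar\beta=\min\{\beta,2R\}\in[-R,2R]$, and apply Lemma 2.3 to $-\bar\beta/(8R)$. Dropping indices, the left side is at least
$$\sum\big(P\bar\beta-P\bar\beta^2/(8R)-Q\beta\big)-8Rz .$$
If $\beta\le2R$, the summand is $\beta\Delta\big(1-\frac{\omega+\beta}{8R}\big)\ge\beta\Delta/2$. Otherwise it is $\frac32RP-\omega\Delta\ge\Delta/2$. ∎

**Theorem 4.1.** *Let $Q$ be $\pi_*$-reversible with at most $d$ nonzero entries in each row. Let the unknown chain $P$ be $\pi_*$-reversible, possibly with a different stationary distribution. Then $O(d/\varepsilon^2+\ln(1/\pi_*)/\varepsilon)$ steps suffice to distinguish $P=Q$ from $\mathrm{Dist}(P,Q)>\varepsilon$.*

*Proof.* Let $M=\lceil C(d/\varepsilon^2+\ln(1/\pi_*)/\varepsilon)\rceil$, $\gamma=\varepsilon/(56d)$ and $B=\varepsilon M/10^4$. For $1\le t<M$ and $i=X_t$, put
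$$\xi_t=\sum_{j:Q_{ij}>0}\frac{(\mathbf 1[X_{t-1}=j]-Q_{ij})(\mathbf 1[X_{t+1}=j]-Q_{ij})}{Q_{ij}+\gamma}.$$
Accept if every step is possible under $Q$ and $(\xi_t)$ is $B$-quiet. For large $C$ we have
$$|\xi_t|\le\frac{\mathbf 1[X_{t+1}=X_{t-1}]}{Q(X_t,X_{t-1})+\gamma}+2\le B/20,$$
and each estimate below fails with probability at most $0.01$.

Suppose $P=Q$. Then $\mathbf E_t\xi_t=0$ and $\mathbf E_t\xi_t^2\le2/(Q(X_t,X_{t-1})+\gamma)+8$. Lemma 2.3 with $\theta_s(j)=\gamma/(Q(X_s,j)+\gamma)$ gives $\sum\mathbf E_t\xi_t^2=O(dM)$. By Lemma 2.2, $\sum\xi_t^2=O(dM)\le(B/20)^2$ and $|\sum\xi_t|\le B$. So the tester accepts.

Suppose $\mathrm{Dist}(P,Q)>\varepsilon$ and the tester accepts. Lemma 2.2(b) gives $\sum\mathbf E_t\xi_t\le21B$. This sum is also the left side of Lemma 4.1 with $R=1$ and $\beta=\Delta/(Q+\gamma)$. Considering the cases $P+Q\le\gamma$ and $P+Q>\gamma$, we see that entrywise
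$$\Delta\min\{\beta,1\}\ge\tfrac12(\sqrt P-\sqrt Q)^2-\gamma .$$

Let $p(i)$ be the $P$-probability that a step from $i$ is impossible under $Q$. The sum of $p(X_t)$ up to the first such step has expectation at most $1$, so $\sum p(X_t)\le100$. Lemma 3.1 gives $\sum V(X_t)\ge\varepsilon M/28$. Therefore
$$\sum\mathbf E_t\xi_t\ge\tfrac12\big(\varepsilon M/28-d\gamma M-100\big)-8\ln(100/\pi_*)>21B,$$
a contradiction. ∎

## 5 Identity Testing of Symmetric Markov Chains

> **Input:** $\varepsilon$; a symmetric chain $Q$; an integer $m$; a word of length $M=6m$ from a symmetric chain $P$.
> **Output:** Accept if $P=Q$; reject if $\mathrm{Dist}(P,Q)>\varepsilon$.

**Our approach.** We compare the step that enters a state at one visit with the step that leaves it at that visit and at every later one. The signal at a state then grows with its number of returns *under $P$*, while saturation concerns returns *under $Q$*. An adversary might therefore hide its changes at states to which it has made returns rare.

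Lemma 5.3 prevents this. To suppress returns, the adversary must raise the probability of some edge so much that this edge is itself detected. Two auxiliary checks deal with returns over long time scales and with the deletion of edges into states of large $g_i$.

**Parameters.** Costs are computed at horizon $m$. Choose large integer constants $C_0,c_1,c_2$, in this order, and put
$$\Lambda=C_0\lceil\log_2M\rceil,\qquad\eta=\Lambda^{-5},\qquad h=\lceil\Lambda/\varepsilon\rceil+1,\qquad J=\Lambda^{c_2}.$$
We assume that $m=\tau_{\ln n}(Q,\ell)$ for some $\ell\ge\Lambda Jh$. Split the first $4m$ steps into *blocks* of $J$ *cells*, each of $h$ steps, and ignore an incomplete last block. Time $s$ belongs to the cell of step $s$.

The *level* of a state $i$ is $\lfloor\log_2g_i\rfloor$. There are fewer than $\Lambda$ levels. State $i$ is *$H$-slow* if $G_H^Q(i,i)<\eta^2g_i$. No state is $m$-slow.

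**Selecting times.** A *triple* $(D,k,N)$ consists of powers of two with $\max\{1,\ln n\}\le D\le N\le M$ and an integer $0\le k\le\log_2M$. There are at most $\Lambda^3$ triples. Given a triple:

- A block is *cheap* if it costs at most $D$.
- The *chosen* blocks are the first $N$ blocks that directly follow $k$ cheap blocks, or all such blocks if there are fewer.
- The triple is *eligible* if at least $N/4$ chosen blocks are cheap.
- Time $s$ is *active*, written $s\in\mathcal A$, if it lies in a chosen block whose steps up to and including $s$ cost at most $D$.
- A pair is *heavy* if $\nu_{ij}\ge1/D$, and *light* otherwise.
- A heavy pair $(i,j)$ is *upward* if $g_j>4g_i$, and *downward* if $g_i>4g_j$. Let $o_{ij}$ be $+1$ on upward pairs, $-1$ on downward pairs, and $0$ elsewhere.

Whether $s\in\mathcal A$ is determined by $X_0,\dots,X_s$. The set $\mathcal A$ is a union of at most $N$ intervals. The active steps are all heavy, and they cost at most $DN$ in total.

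**Statistics.** For $1\le t<M$ define
$$Z_t(i,j)=\sum_{s\le t,\ s\in\mathcal A,\ X_s=i}\big(\mathbf 1[X_{s-1}=j]-Q_{ij}\big),$$
and, with $i=X_t$,
$$\xi_t=\sum_{j:(i,j)\text{ heavy}}\frac{Z_t(i,j)}{\nu_{ij}}\big(\mathbf 1[X_{t+1}=j]-Q_{ij}\big),\qquad \xi'_t=\mathbf 1[t\in\mathcal A]\sum_jo_{ij}\big(\mathbf 1[X_{t+1}=j]-Q_{ij}\big).$$

For a function $\psi$ on pairs, write
$$\Sigma[\psi]=\sum_{s\in\mathcal A}\sum_j\psi(X_s,j),\qquad\mathrm{In}[\psi]=\sum_{s\in\mathcal A}\psi(X_s,X_{s-1}),\qquad\mathrm{Out}[\psi]=\sum_{s\in\mathcal A}\psi(X_s,X_{s+1}).$$
Products inside these brackets are entrywise. The sums In and Out run over the same steps, in opposite directions, except for at most $N$ terms each.

Finally, for each cell and each level, let $\sigma$ be the first time in the cell at an $h$-slow state of that level, if there is one. The cell *fails* if, for some level, the state $i=X_\sigma$ is visited fewer than $\eta g_i$ times during $[\sigma+h,\sigma+m)$.

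> **Algorithm 1.** Reject if no triple is eligible. Otherwise take the first eligible triple, put $B=\Lambda^{c_1}N$, and accept if and only if all of the following hold.
>
> 1. Each state $i$ is visited at most $\Lambda g_i$ times, and each step $i\to j$ occurs at most $\Lambda(1+\nu_{ij})$ times.
> 2. $(\xi_t)$ is $B$-quiet.
> 3. $(\xi'_t)$ is $B$-quiet.
> 4. $\Sigma[Q\mathbf 1_{\rm light}]\le B$.
> 5. At most $NJ/200$ cells of chosen blocks fail.

The algorithm runs in time polynomial in $n$ and $m$.

**Conventions for the analysis.** We fix a triple. *With high probability* (whp) means except with probability $O(\Lambda^{-4})$, which allows a union bound over triples. The notation $O^*(u)$ means at most $\Lambda^Cu$, where $C$ does not depend on $c_2$.

We replace $\xi_t$ by $0$ once $X_0,\dots,X_t$ violates check 1. This does not change the output, and it ensures $|\xi_t|\le4\Lambda D$.

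The set $\mathcal A$ has at most $M^{2N}$ possible values, and $N\ge\ln n$. By a union bound over these values, Lemmas 2.3 and 4.1 with $z=\Lambda N$ apply whp to sums restricted to $s\in\mathcal A$.

**Lemma 5.1.** *If $P=Q$, then some triple is eligible with probability at least $15/16$, and each triple passes checks 1–5 whp.*

*Proof.* *Eligibility.* With probability at least $15/16$, one of the first four pieces of length $m$ has the property in Definition 1. It then contains $D_0\ge\max\{1,\ln n\}$ disjoint segments of length $\ell$ and cost at most $D_0$. Round $D_0$ up to a power of two $D$. Each segment contains at least $\Lambda-1$ consecutive cheap blocks.

Let $a_k$ count the blocks that directly follow $k$ cheap blocks. Then $D\le a_k\le M/2$ for $k\le\log_2M+1$. So $a_{k+1}\ge a_k/2$ for some $k\le\log_2M$. Round $a_k$ up to a power of two $N$. At least $a_{k+1}\ge N/4$ chosen blocks are cheap.

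*Check 1.* From any state, the expected number of further visits to $i$ is $O(g_i)$, and that of steps $i\to j$ is $O(\nu_{ij})$. By Markov's inequality and the strong Markov property, these counts have exponential tails at scales $g_i$ and $1+\nu_{ij}$. Apply this at the first appearance of each state and each pair, and take a union bound over the at most $2M+1$ first appearances.

*Checks 3 and 4.* By (1), $\mathbf E\sum\xi_t'^2\le\mathbf E\,\mathrm{Out}[|o|]\le3DN+N\le4N^2$, and the $\xi'_t$ are martingale differences. Also $\mathbf E\,\Sigma[Q\mathbf 1_{\rm light}]=\mathbf E\,\mathrm{Out}[\mathbf 1_{\rm light}]\le N$. Apply the inequalities of Markov and Chebyshev.

*Check 5.* Start at an $h$-slow state $i$. By Lemma 2.1(b), except with probability $7\eta$ there are at least $2\eta g_i$ visits to $i$ before time $m$, and at most $\eta g_i$ before time $h$. Whether a block is chosen is known at its start. So the expected number of failing cells in chosen blocks is at most $7\eta\Lambda NJ$, and Markov's inequality applies.

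*Check 2.* Assume check 1. For a heavy pair put
$$\alpha_{ij}=\max_t|Z_t(i,j)|,\qquad\mu_{ij}=\sum_{s\in\mathcal A,\,X_s=i}\big(\mathbf 1[X_{s-1}=j]+Q_{ij}\big).$$
Then $\alpha_{ij}\le\mu_{ij}\le2\Lambda(1+\nu_{ij})$, and
$$\sum_t\mathbf E_t\xi_t^2\le\sum_{\rm heavy}\Lambda g_iQ_{ij}\frac{\alpha_{ij}^2}{\nu_{ij}^2}\le\Lambda\sum_{\rm heavy}\frac{\alpha_{ij}^2}{\nu_{ij}}. \tag{2}$$

With $\psi=\mathbf 1_{\rm heavy}/\nu\le D$, we have $\sum\mu_{ij}/\nu_{ij}=\mathrm{In}[\psi]+\Sigma[Q\psi]$. This has expectation at most $3DN$. So the pairs with $\alpha^2\le4\Lambda^2\mu$ contribute $O^*(N^2)$ to (2) whp.

Call the other pairs *exceptional*. They have $\mu>4\Lambda^2$, hence $\nu\ge1$ and $\alpha^2/\nu\le4\Lambda\alpha^2/\mu$. Describe an exceptional pair $(i,j)$ by a *record* with three entries:

- a time $t$ with $X_t=i$ and $|Z_t(i,j)|=\alpha$;
- the position of $j$ among the at most $2mD$ heavy partners of $X_t$;
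- a signed power of two $\theta$, with the sign of $Z_t(i,j)$, such that $\alpha/(4\mu)<|\theta|\le\alpha/(2\mu)$.

Since $1/M\le|\theta|\le1/2$, a record has at most $M^4$ possible values.

Fix a value of $\mathcal A$ and a list of $r$ records. For $s\in\mathcal A$, let $\theta_s(j)$ be the $\theta$ of the first record that has $t\ge s$, has $X_t=X_s$, and names $j$. In all other cases let $\theta_s(j)=0$. This function is determined by $X_s,\dots,X_M$. Apply Lemma 2.3 with $z=\Lambda(N+r)$, and take a union bound over all values of $\mathcal A$ and all lists. For the true list we get, whp,
$$\sum_{\rm exceptional}\frac{\alpha^2}{8\mu}\le\sum_{\rm exceptional}\big(|\theta|\alpha-\theta^2\mu\big)\le\Lambda(N+r).$$
Each of the $r$ terms on the left is at least $2\Lambda$, so their sum is at most $2\Lambda N$.

Thus (2) is $O^*(N^2)$, with an exponent independent of $c_1$. Lemma 2.2 gives check 2 for large $c_1$. ∎

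We turn to an arbitrary symmetric $P$. From now on, a statement holds "whp" if the probability that checks 1–5 pass and the statement fails is $O(\Lambda^{-4})$. Put
$$x_{ij}=\min\{\Delta_{ij}^2/Q_{ij},\ P_{ij}+Q_{ij}\},\qquad\tilde g_i=G_m^P(i,i),\qquad\kappa_i=g_i/\tilde g_i\le2m,$$
with $x_{ij}=P_{ij}$ if $Q_{ij}=0$. Then $V(i)\le\sum_jx_{ij}\le2$. We use four more terms.

- State $i$ is *bad* if $\kappa_i\ge\eta^{-6}$, and *good* otherwise.
- A heavy pair $(i,j)$ is *boosted* if $P_{ij}\ge\max\{2,\eta^6\kappa_i\}\,Q_{ij}$.
- A heavy pair $(i,j)$ is *audible* if it is not upward, and either $i$ is good or the pair is boosted.
- A step is *loud* if its endpoints can be ordered as a boosted pair $(i,j)$ with $g_i\ge g_j$.

**Lemma 5.2.** *Whp, $\Sigma[x\mathbf 1_{\rm audible}]$, $\Sigma[x\mathbf 1_{\rm light}]$ and the number of loud active steps are all $O^*(N)$.*

*Proof.* Check 2 and Lemma 2.2(b) give $\sum\mathbf E_t\xi_t=O^*(N)$. Let $F_s=\#\{t\in[s,M):X_t=X_s\}$. Exchanging the order of summation shows that $\sum\mathbf E_t\xi_t$ is the left side of Lemma 4.1, summed over active $s$ and heavy pairs, with
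$$\omega_s(j)=\min\Big\{\Lambda,\ \frac{F_s}{g_i+g_j}\Big\},\qquad i=X_s.$$
The cap at $\Lambda$ has no effect, by check 1. Hence $\sum\Delta\min\{\beta,1\}=O^*(N)$.

Suppose $(i,j)$ is audible and $F_s\ge\eta\tilde g_i$. Then $\omega_s(j)\ge\min\{\Lambda,\eta/(5\kappa_i)\}$. If $i$ is good, this is at least $\eta^7/5$, and we use $\Delta\min\{\Delta/Q,1\}\ge x/2$. If the pair is boosted, then $\beta\ge\eta^7/10$ and $\Delta\ge x/2$. In both cases $\Delta\min\{\beta,1\}\ge\eta^7x/20$.

Let $w_s\le2$ be the contribution of time $s$ to $\Sigma[x\mathbf 1_{\rm audible}]$. Call $s$ *short* if $F_s<\eta\tilde g_{X_s}$. We have shown that the times that are not short have total weight at most $u$, for a deterministic $u$ with $1\le u=O^*(N)$. By Lemma 2.1(b), an active time is short with conditional probability at most $2\eta$.

Consider the times up to the moment when the total weight first exceeds $2u$. The expected weight of the short ones is at most $2\eta(2u+2)$. If that moment occurs, their weight exceeds $u$, which has probability at most $8\eta$. This proves the first bound.

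The second bound follows from check 4 and $\mathbf E\,\Sigma[P\mathbf 1_{\rm light}]\le N$.

For the third, let $\psi$ indicate the boosted pairs with $g_i\ge g_j$. These pairs are audible and satisfy $P\le2x$. By Lemma 2.3, the number of loud active steps is at most
$$\mathrm{In}[\psi]+\mathrm{Out}[\psi]+N\le4\Sigma[P\psi]+O(\Lambda N)=O^*(N).\qquad∎$$

The next lemma says that a walk at a bad state soon gives itself away. Let $H\in\{h,m\}$. There is an *alarm* at time $t$ if $X_t$ is bad and $H$-slow, or if $t\ge1$ and step $t$ is light or loud. Let $T$ be the time of the first alarm.

**Lemma 5.3.** *Let $i_0$ be bad and $W\subseteq\{j:g_j\le g_{i_0}/2\}$. Run $P$ from $i_0$. With probability at least $1/2$,*
$$T\le H\qquad\text{and}\qquad\sum_{t<T}(P+Q)(X_t,W)\le5 .$$

*Proof.* Let
$$\Pi=\prod_{t<T}\big(1+1/H+Q(X_t,W)\big)^{-1}$$
if $T<\infty$ and $X_0,\dots,X_{T-1}\notin W$, and let $\Pi=0$ otherwise.

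Say that $i$ has *rank $a$* if $\kappa_i\ge2^a\eta^{-6}$ and $g_i\ge(1-\eta)^ag_{i_0}$. No state has rank $\Lambda$. We prove by downward induction that $\mathbf E^i\Pi\ge(1-2\eta)^{\Lambda-a}$ whenever $i$ has rank $a$.

If $i$ is $H$-slow, then $T=0$ and $\Pi=1$. Otherwise take $\phi$ from Lemma 2.1 for $Q$, $H$ and $i$, and put
$$U=\{\phi>1-\eta\},\qquad f=(\phi-1+\eta)_+/\eta .$$
Then $f(i)=1$, $f$ vanishes outside $U$, and
$$\mathcal E_Q(f)+\|f\|_2^2/H\le\eta^{-2}/G_H^Q(i,i)\le\eta^{-4}/g_i. \tag{3}$$
For $j\in U$ we have $g_j\ge G_m^Q(j,i)\ge\phi(j)g_i>(1-\eta)g_i$. In particular $U\cap W=\emptyset$.

Let $r=\eta^5\kappa_i>2$, and call a pair *strong* if $P>rQ$ on it. Let $P'$ be the restriction of $P$ to the pairs in $U\times U$ that are not strong. For $j\in U$, let $p_j$ be the probability of a strong step from $j$, and let $d_j=1+1/H+Q(j,U^c)$. Define
$$L=\mathrm{diag}(d)-P',\qquad L_0=\mathrm{diag}(d-p)-P',\qquad b=L_0\mathbf 1>0 .$$
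Both matrices are symmetric and positive definite, and their inverses expand as sums over paths.

Let step $\sigma+1$ be the first strong step. The path expansion and the identity $L\mathbf 1=p+b$ give
$$\mathbf E^i\Big[\mathbf 1[\sigma<\infty,\ X_0,\dots,X_\sigma\in U]\prod_{t\le\sigma}d_{X_t}^{-1}\Big]=(L^{-1}p)_i=1-(L^{-1}b)_i. \tag{4}$$

The ratio $(L^{-1})_{ji}/(L^{-1})_{ii}$ is the total weight of the paths from $j$ that stop at their first visit to $i$, where a step $u\to v$ has weight $P'_{uv}/d_u$. It can only grow when $L$ is replaced by $L_0$. Using symmetry, $L_0^{-1}b=\mathbf 1$, the Cauchy–Schwarz inequality and (3), we get
$$(L^{-1}b)_i\le\frac{(L^{-1})_{ii}}{(L_0^{-1})_{ii}}\le\tilde g_i\,\langle f,L_0f\rangle\le\tilde g_i\,(r+1)\frac{\eta^{-4}}{g_i}\le2\eta .$$
For the third inequality, note that $\langle f,L_0f\rangle$ is the sum of three terms. The first is the $P$-energy of $f$ on pairs that are not strong, which is at most $r\mathcal E_Q(f)$. The second is $\sum_jQ(j,U^c)f_j^2\le\mathcal E_Q(f)$. The third is $\|f\|_2^2/H$.

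Now consider the event in (4), and suppose the strong step is neither light nor loud. Let $i'$ be its endpoint with the larger $g$. Then $g_{i'}>(1-\eta)g_i$ and $\eta^6\kappa_{i'}>r$, so $i'$ has rank $a+1$. Thus an alarm or a state of rank $a+1$ occurs by time $\sigma+1$. Until then the walk avoids $W$, and the factors of $\Pi$ are at least those in (4). The strong Markov property at the first such time completes the induction.

So $\mathbf E^{i_0}\Pi\ge7/8$, and $\Pi\ge1/2$ with probability at least $3/4$. In that case $W$ is not visited before $T$, and $T/H+\sum_{t<T}Q(X_t,W)\le1$. Finally, the sum of $P(X_t,W)$ before the first visit to $W$ has expectation at most $1$. It is therefore at most $4$ with probability at least $3/4$. ∎

We apply this lemma in successive *episodes*, each of which succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, except with probability $\exp(-c\Lambda)$,
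$$\#\text{episodes}\le4\cdot\#\text{successes}+\Lambda. \tag{5}$$

**Lemma 5.4.** *Whp, the sum of $V(X_s)$ over active times at good states is $O^*(N)$.*

*Proof.* A pair leaving a good state is light, audible or upward. By Lemma 5.2 it suffices to bound $\Sigma[x\mathbf 1_{\rm up}]$.

We first bound $\Sigma[x\mathbf 1_{\rm down}]$. Downward pairs from good states are audible. For bad states, fix a level $a$ and let $W=\{j:g_j<2^{a-1}\}$. Every downward pair from level $a$ ends in $W$.

Whenever no episode is running, start one at an active time $s$ at a bad state of level $a$. End it at the first $t>s$ at which one of the following occurs.

- Time $t$ is inactive or step $t$ is loud. This is a success.
- Otherwise, $\sum_{s\le u<t}(P+Q)(X_u,W)>5$. This is a failure.

Light steps are inactive. So by Lemma 5.3 with $H=m$, each episode succeeds with conditional probability at least $1/2$. The number of successes is at most $N$ plus the number of loud active steps. The times in $[s,t)$ contribute at most $7$ to $\sum(P+Q)(X_u,W)$. By (5), summed over levels, $\Sigma[x\mathbf 1_{\rm down}]=O^*(N)$.

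Next let $\psi=o\cdot\min\{\Delta/Q,2\}$, with $\psi=0$ on light pairs. Direct calculation gives
$$P\psi=o\,(\Delta+x),\qquad P\psi^2\le4|o|\,x .$$
Since $\psi$ is antisymmetric, $|\mathrm{In}[\psi]+\mathrm{Out}[\psi]|\le4N$. Apply Lemma 2.3 to $-\psi/8$ in both directions of time and average the results:
$$\Sigma[o\Delta]+\Sigma[ox]=\Sigma[P\psi]\le\tfrac12\Sigma[|o|x]+O(\Lambda N).$$
By check 3 and Lemma 2.2(b), $|\Sigma[o\Delta]|=|\sum\mathbf E_t\xi'_t|=O^*(N)$. Therefore
$$\Sigma[x\mathbf 1_{\rm up}]\le3\,\Sigma[x\mathbf 1_{\rm down}]+O^*(N)=O^*(N).\qquad∎$$

**Lemma 5.5.** *Whp, at most $0.16NJ+O^*(N)$ cells contain an active time at a bad state.*

*Proof.* Consider the first time in a cell at a bad $h$-slow state $j$. The state $i$ that this cell tests at the level of $j$ is already determined at that time. By Lemma 2.1 applied to $P$, the expected number of visits to $i$ in its test window is at most
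$$3G_m^P(j,i)\le3\tilde g_j\le6\eta^6g_i .$$
So the cell avoids failing with conditional probability at most $6\eta^5$. By Markov's inequality and check 5, whp at most $NJ/100$ cells of chosen blocks contain a bad $h$-slow state.

Now, whenever no episode is running, start one at an active time $s$ at a bad state. It covers the times $[s,s+h]$, and it succeeds if it contains an alarm for $H=h$. Lemma 5.3 applies with $W=\emptyset$.

A successful episode contains the end of an active interval, a loud active step, or an active time at a bad $h$-slow state. A cell meets at most two episodes, so there are at most $NJ/50+O^*(N)$ successes. An episode meets at most two cells, so (5) gives the bound. ∎

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $Q$ be any symmetric chain, let $m=\tau_{\ln n}(Q,\ell)$, and suppose $\varepsilon\ell\ge(C\ln2m)^C$. Then Algorithm 1 is correct with probability at least $2/3$. In particular,*
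$$m^*(Q,\varepsilon)\le6\,\tau_{\ln n}(Q,\ell)\le6\,\tau(Q,\lceil\ln n\rceil\ell).$$

*Proof.* The hypothesis gives $\ell\ge\Lambda Jh$. If $P=Q$, the algorithm accepts with probability at least $15/16-O(1/\Lambda)$ by Lemma 5.1.

Let $\mathrm{Dist}(P,Q)>\varepsilon$ and fix a triple. By Lemma 3.1, the probability that some $N$ cells each have $\sum V(X_t)\le1$ is at most $nM^N\exp(N-N\Lambda/14)$. So whp there are fewer than $N$ such cells.

Suppose the triple is eligible and passes the checks. At least $NJ/4$ cells are entirely active. By Lemma 5.5, at least $0.09NJ-O^*(N)$ of them contain only good states and have $\sum V(X_t)>1$. Lemma 5.4 then gives $0.09NJ=O^*(N)$, which is false when $c_2$ is large. So each triple leads to acceptance with probability $O(\Lambda^{-4})$, and a union bound finishes the proof. The last inequality of the theorem is Claim 1. ∎

## 6 A Lower Bound for Every Lazy Symmetric Markov Chain

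**Theorem 6.1.** *There is an absolute constant $C$ such that the following holds. Let $Q$ be symmetric with $Q_{ii}\ge1/2$ for all $i$. Let $\tau=\tau(Q,\ell)$, and suppose $\varepsilon\ell\le(C\ln2\tau)^{-C}$. Then $m^*(Q,\varepsilon)\ge\tau/C$.*

*Proof.* Put $m=\tau-1$ and $\Lambda=C_0\lceil\log_22\tau\rceil$, with $C_0$ a large constant. We may assume $\varepsilon\ell\le\Lambda^{-5}$.

First suppose $m<20\ell$. Any symmetric chain with zero diagonal is at distance at least $1-1/\sqrt2$ from $Q$. By continuity, some symmetric $P$ is at distance exactly $2\varepsilon$. The row sums of $[\sqrt{P_{ij}Q_{ij}}]^t$ are the Bhattacharyya coefficients between the laws of $t$-step words [Kaz78], and one of them is at least $(1-2\varepsilon)^t$. Hence $m^*\ge c/\varepsilon\ge c\tau/20$.

Now let $m\ge20\ell$, and compute costs at horizon $m$. Fix a start from which $m$ steps of $Q$ fail to be $\ell$-saturated with probability above $1/2$.

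**Classes of states.** Let $S$ be the set of states from which the first $\ell$ steps cost at most $1$ with probability at least $0.9$. For $i\in S$, put $D_i=\infty$. For $i\notin S$, let $D_i$ be the least power of two $D\ge2$ such that either $D\ge m$, or the first $\ell$ steps from $i$ cost at most $D$ with probability at least $1/\Lambda$. We call $D_i$ the *class* of $i$. There are at most $\Lambda/4$ classes.

An *edge* is a set $e=\{i,j\}$ with $i\ne j$ and $Q_{ij}>0$. Put
$$p_D(i,j)=\min\Big\{1,\frac1{D\nu_{ij}}\Big\},\qquad D_e=\min\{D_i,D_j\},\qquad\delta_e^2=\Lambda^{-3}p_{D_e}(i,j).$$

**The family of alternatives.** Take independent uniform signs $\sigma_e$. Let $P^\sigma_{ij}=Q_{ij}(1+\sigma_e\delta_e)$ on edges, and $P^\sigma_{ij}=0$ on the other off-diagonal pairs. We obtain $\hat P^\sigma$ from $P^\sigma$ as follows.

- If $S=\emptyset$, change nothing.
- If $|S|\ge2$, add $1/(4(|S|-1))$ to each off-diagonal entry inside $S$.
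- If $S=\{z\}$, add $\frac1{100}\big(Q_{jz}+\frac1{m+n}\big)$ to the entries $(j,z)$ and $(z,j)$, for every $j\ne z$.

In both matrices the diagonal makes each row sum to $1$. By laziness, both are symmetric Markov chains.

**Lemma 6.1.** *Every $P=\hat P^\sigma$ satisfies $\mathrm{Dist}(P,Q)\ge c\Lambda^{-4}/\ell>\varepsilon$.*

*Proof.* Give a step $i\to j$ the *penalty* $p_{D_i}(i,j)$ if $i\notin S$. If $i\in S$, give it penalty $1$ for $j\ne i$ and $1/\ell$ for $j=i$. Let $U(i)$ be the expected penalty of a $Q$-step from $i$, and let $q_i=1-Q_{ii}$. We first show that
$$V\ge c\Lambda^{-3}U. \tag{6}$$

Let $i\in S$. Then $U(i)\le q_i+1/\ell$. If $|S|\ge2$, the diagonal entry alone gives $V(i)\ge c$. If $S=\{i\}$, the added entries give $V(i)\ge c(q_i+\frac{n-1}{m+n})$. This suffices, because $m=O(n\ell)$ by Claim 1.

Let $i\notin S$. The off-diagonal part of $U(i)$ is at most $C\Lambda^3V(i)$ by construction, so it remains to bound the holding step. Counting only holding paths gives $g_i\ge1/(q_i+1/m)$. If $q_i<1/m$, the walk would hold for $\ell$ steps with probability at least $0.95$, at cost at most $1$, and $i$ would be in $S$. Hence $q_i\ge1/m$ and $q_ig_i\ge1/2$.

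With (1), this gives $\nu_{ij}\le6q_ig_i$ for all $j\ne i$. So the off-diagonal part of $U(i)$ is at least $1/(6D_ig_i)$. The holding step contributes at most $1/(2D_ig_i)$, and (6) follows.

Next run $Q$ from any state, say of class $D$, and watch a window of $\ell$ steps. If a state of larger class is reached before the window ends, begin a new window there.

A completed window that starts in $S$ has total penalty at least $1$. A completed window of finite class $D$ has penalty at least $1/2$ unless its cost is at most $D/2$. By the definition of the classes, such a cost has probability below $0.9$ if $D=2$, and below $1/\Lambda$ if $D>2$. Each class begins at most one window. So with probability at least $1/20$, the first $\Lambda\ell$ steps have penalty at least $1/2$.

By Lemma 2.2(a), $\sum_{t<\Lambda\ell}U(X_t)\ge1/80$ with probability at least $1/40$, from every start. Hence $((1+U)^{-1}Q)^{\Lambda\ell}$ has row sums at most $1-c$. It follows that, for all $f$,
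$$\mathcal E_Q(f)+\sum_iU(i)f_i^2\ge\frac c{\Lambda\ell}\|f\|_2^2 .$$
Finally, $A=[\sqrt{P_{ij}Q_{ij}}]$ is at least $Q/2$ off the diagonal. So $\langle f,(I-A)f\rangle\ge\frac12\mathcal E_Q(f)+\sum_iV(i)f_i^2$, and (6) completes the proof. ∎

**A more informative experiment.** Generate $P^\sigma$ as follows. At state $i$, *propose* the edge $e=\{i,j\}$ with probability $2Q_{ij}$, and propose nothing with the remaining probability. Move along a proposed edge with probability $(1+\sigma_e\delta_e)/2$, and otherwise stay. Under $Q$ these coins are fair. We reveal all proposals and coins to the tester.

Given the past, the signs remain independent. Suppose $e$ is proposed at step $t$, and let $Y$ be its number of earlier acceptances minus earlier rejections. Under the mixture over $\sigma$, the proposal is accepted with probability $(1+b_t)/2$, where
$$b_t=\delta_e\tanh(Y\operatorname{artanh}\delta_e),\qquad|b_t|\le2\delta_e^2|Y|. \tag{7}$$
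Set $b_t=0$ if nothing is proposed.

The likelihood ratio of the mixture to $Q$ is $\prod(1\pm b_t)\ge\exp(\sum\pm b_t-\sum b_t^2)$, and the signs are fair under $Q$. By stopping and Chebyshev's inequality,
$$\Pr\nolimits_Q\Big[\sum b_t^2\le10^{-4}\text{ and the likelihood ratio is below }0.9\Big]\le0.01. \tag{8}$$

**Lemma 6.2.** *With $Q$-probability at least $0.36$, the first $m'=\lfloor m/2\rfloor$ steps avoid $S$ and satisfy $\sum b_t^2\le10^{-4}$.*

*Proof.* A visit to $S$ by time $m'$ makes the $m$-step word saturated with conditional probability at least $0.9$. So with probability at least $0.4$, the word is not saturated and avoids $S$ up to time $m'$. We work on this event.

Give an edge the weight $w(e)=p_{D_e}(e)/D_e$. We first bound the total weight of the moves up to time $m'$.

Fix a class $D<m$. Whenever no episode is running, start one at a visit to class $D$ by time $m'$. End it as soon as its cost exceeds $D$. If it lasts $\ell$ steps at cost at most $D$, end it and call it a success. Each episode succeeds with conditional probability at least $1/\Lambda$, and an unsaturated word has fewer than $D$ successes. So there are at most $\Lambda^2D$ episodes, except with probability $\exp(-c\Lambda)$.

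The sum of $p_D$ over one episode is at most $2$. Every step with an endpoint of class $D$ lies in an episode or directly precedes one. Hence the moves with $D_e=D$ have total weight at most $3\Lambda^2$. The moves with $D_e\ge m$ have total weight at most $1$. So, except with probability $0.01$, all moves together have weight at most $\Lambda^4$.

Let $e_s$ be the proposal at step $s$, and let
$$K=\sum_{s<t\le m'}\delta_{e_s}^4\mathbf 1[e_t=e_s].$$
Stop when the weight of the moves first exceeds $\Lambda^4$. The proposals made by then have expected total weight at most $2(\Lambda^4+1)$. By Lemma 2.1(b), a proposal of $e$ is followed by at most $6\nu_e$ further proposals of $e$ in expectation. Moreover $\delta_e^4\nu_e\le\Lambda^{-6}w(e)$. Therefore $K=O(\Lambda^{-2})$, except with a further probability $0.01$.

Assign independent sequences of fair coins to the edges, in the order in which they are first proposed. By Hoeffding's inequality and a union bound, except with probability $0.01$ every edge has $Y^2\le\Lambda k$ after $k$ proposals, for all $k\le m$. Then (7) gives $\sum b_t^2\le4\Lambda K=O(1/\Lambda)\le10^{-4}$. ∎

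By (8) and Lemma 6.2, the laws of $m'$-step words under $Q$ and under the mixture of the $P^\sigma$ have a common part of mass at least $0.9\cdot0.35>0.31$. This common part is carried by words that avoid $S$.

Passing from $P^\sigma$ to $\hat P^\sigma$ affects such words only when $S=\{z\}$. In that case couple the two chains until an added transition is used. Since $Q_{jz}\le2P^\sigma_{jz}$, the probability that this happens before the $P^\sigma$-walk reaches $z$ is at most $(2+1)/100$.

So every test on $m'$ steps has error probabilities summing to at least $0.28$ under $Q$ and a random $\hat P^\sigma$. Lemma 6.1 and error reduction by majority vote give $m^*(Q,\varepsilon)\ge cm'$. This proves Theorem 6.1. ∎

For homogeneous chains the same experiment loses no logarithms, and it shows that Theorem 4.1 is tight.

**Theorem 6.2.** *Let $Q$ be the lazy walk on a $d$-regular graph with spectral gap $\Omega(1/d)$. For $\sqrt{d/n}\le\varepsilon\le\min\{c,\ d/\ln n\}$, we have $m^*(Q,\varepsilon)=\Theta(d/\varepsilon^2)$.*

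*Proof.* The upper bound is Theorem 4.1.

For the lower bound, take $\delta_e^2=C\varepsilon$ on every edge. Then $\mathrm{Dist}(P^\sigma,Q)\ge\min_iV(i)>\varepsilon$. At any horizon $m\le n$, the estimate of $g_i$ in Claim 2 gives $\nu_e=O(1/d)$.

Let $N_e$ count the proposals of $e$ in $m$ steps. Using $|Y|\le k$ after $k$ proposals in (7), we get
$$\sum b_t^2\le4(C\varepsilon)^2\sum_e\Big[\binom{N_e}2+2\binom{N_e}3\Big].$$
Each proposal is repeated $O(1/d)$ times in expectation, so the right side has expectation $O(\varepsilon^2m/d)$. If $m\le c'd/\varepsilon^2$ for a small constant $c'$, then by (8) the likelihood ratio is at least $0.9$ with $Q$-probability at least $0.9$. No test can then succeed. ∎

The hypercube has spectral gap $2/d$, and the transposition graph has gap $2/(k-1)$ [DS81]. This gives the last two rows of the table in Section 1. The other rows follow from Claim 2 and Theorems 5.1 and 6.1.

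## 7 Open Questions

1. Our general bounds differ by a polylogarithmic factor in $\varepsilon$, whose exponent is large and has not been optimized. Is there a characterization up to constants?
2. The lower bound uses laziness to absorb the changes in row sums. What is the right parameter for symmetric chains without holding probability?
3. Both testers use the reversibility of the unknown chain. How does the answer change if $P$, or both chains, may be non-reversible?
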